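# Sharp worst-case rates of inertial splitting for everywhere defined operators of pseudocontractive and accretive types on infinite-dimensional $L_p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case rate of norm convergence of the inertial splitting algorithm of Luo, Tan and Li on infinite-dimensional real $L_p$ spaces. The strict pseudocontraction $T$ and the inverse strongly accretive operator $B$ have order $1<q\le\min\{p,2\}$ and are defined on the whole space. The problem is normalized so that a solution lies in the unit ball and $I-T$ or $B$ oscillates there by at least a fixed small amount. No strong accretivity is assumed. Without viscosity and error terms, and with a sufficiently fast decaying inertial safeguard, the worst-case error after $n$ steps is governed by an explicit number $\beta=\beta(p,q)$. It has exact order $n^{-\beta}$ if $\beta>0$, has exact order $(\log n)^{-1/(p-q)}$ if $\beta=0$, and does not tend to zero if $\beta<0$. On $L_p[0,1]$, no deterministic or randomized method that calls the resolvent with one fixed parameter has a better order. If $\beta\le0$, this remains true for arbitrary resolvent parameters.

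**KEYWORDS** Inertial algorithm; accretive operator; strict pseudocontraction; error bound; oracle complexity

**MSC** 47H06; 47H09; 47J25; 46E30; 90C60

## 1. Introduction

Let $E=L_p(\mu)$ be real and infinite-dimensional, where $1<p<\infty$, and let $1<q\le\min\{p,2\}$. Then $E$ is uniformly convex and $q$-uniformly smooth, with duality mappings
$$j_p(x)=|x|^{p-2}x,\qquad j_q(x)=\|x\|^{q-p}j_p(x).$$
An operator $B:E\to E$ is *$\alpha$-inverse strongly accretive* if
$$\langle Bx-By,j_p(x-y)\rangle\ge\alpha\|x-y\|^{p-q}\|Bx-By\|^q,\quad\forall\,x,y\in E.\tag{1}$$
A mapping $T:E\to E$ is a *$\kappa$-strict pseudocontraction*, $\kappa\in(0,1)$, if $I-T$ is $\kappa$-inverse strongly accretive. A set-valued operator $A$ is *accretive* if $\langle x'-y',j_p(x-y)\rangle\ge0$ whenever $x'\in Ax$ and $y'\in Ay$. It is *$m$-accretive* if, in addition, $I+\gamma A$ is onto for some, and hence every, $\gamma>0$. Its resolvent $J^A_\gamma=(I+\gamma A)^{-1}$ is then nonexpansive. We consider the problem
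$$\text{find } x^*\in \mathrm{Fix}(T)\cap(A+B)^{-1}(0).\tag{2}$$

Forward-backward splitting for accretive operators was studied by López et al. [2], and an inertial version by Cholamjiak and Shehu [3]. Qin, Cho and Yao [4] treated problem (2). To speed up their method, Luo, Tan and Li [1] added inertial extrapolation. They state weak convergence under the Opial condition, and strong convergence in the presence of a viscosity term. The gain in speed is supported by experiments, and no rate is given. This raises two questions. How fast does their algorithm converge in norm? Can inertia, or any other device, improve the order?

Rates for the *residual* of such iterations are well understood [5–7]. The estimates for the *distance to the solution* that we know of assume strong accretivity, uniform accretivity or a growth condition; see Kohlenbach and Powell [8] and, for Hilbert spaces, Park and Ryu [9]. Kovalev [10,11] connected the limiting case $q=1$ of (1) with quasisymmetric mappings. Another kind of rigidity, for locally compact accretive mappings, appears in [12].

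In this paper, we find the exact order of the modulus of accretivity that (1) forces, and use it to answer both questions. Put
$$m=m_p=\max_{s\ge0}\frac{\sinh^2((p-2)s)}{\cosh^2(ps)},\qquad \beta=\frac{(p-q)m-(q-1)}{q(p-1)},$$
and, for $t\ge1$,
$$\mathcal R(t)=\begin{cases}t^{-\beta},&\beta>0,\\ (1+\log t)^{-1/(p-q)},&\beta=0,\\ 1,&\beta<0.\end{cases}$$
The operators $B=I/t$ show that a uniform rate requires a normalization. Let $\mathcal B(\alpha,b)$ be the class of $\alpha$-inverse strongly accretive operators $B:E\to E$ such that $\|Bz_1-Bz_2\|\ge b$ for some $z_1,z_2$ in the closed unit ball. Suppose that (2) has a solution in that ball, and that $B\in\mathcal B(\alpha,b)$ or $I-T\in\mathcal B(\kappa,b)$. We prove the following.

- If $\beta\ge0$ and the inertial, viscosity and error terms are $O(n^{-1-\beta})$, then the iteration of [1] has error $O(\mathcal R(n))$ (Theorem 3.2).
- For small $b$ and any $\beta$, its worst-case error without viscosity and error terms is at least $c\mathcal R(n)$, whatever admissible inertia is used (Corollary 3.1).
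- On $L_p[0,1]$, the same lower bound holds for every method that makes $n$ calls to $J^A_\gamma$ with a fixed $\gamma$. For $\beta\le0$, the restriction on $\gamma$ is unnecessary (Theorem 3.4).

As usual for worst-case bounds, the hard instances depend on $n$.

The averaging argument in Lemma 2.3 uses almost dilation-invariant vectors, an idea familiar from Krivine's theorem [13] and the embezzling states of van Dam and Hayden [14]. Theorem 3.4 combines our extremal operators with the resisting-oracle technique of Nemirovsky and Yudin [15], which was applied to fixed-point problems in [9].

Section 2 contains the lemmas, and Section 3 the upper and lower bounds. Section 4 gives explicit cases, and Section 5 records what is left undecided.

## 2. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. An $\alpha$-inverse strongly accretive operator $B$ is $\alpha^{-1/(q-1)}$-Lipschitz, and $sB$ satisfies (1) with constant $s^{1-q}\alpha$ for $s>0$. The sum of two $\alpha$-inverse strongly accretive operators satisfies (1) with constant $2^{1-q}\alpha$. For disjointly supported unit vectors $v_i$, Hölder's inequality gives
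$$\sum_i|\langle y,j_pv_i\rangle|^p\le\int_{\bigcup_i\operatorname{supp}v_i}|y|^p\,d\mu.\tag{3}$$

**Lemma 2.1 (see [16]):** *There is $\nu_q>0$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+\nu_q\|y\|^q,\quad\forall\,x,y\in E.$$
*Moreover, $\|x+y\|\le2-c\|x-y\|^{\bar p}$ whenever $\|x\|,\|y\|\le1$, where $\bar p=\max\{p,2\}$ and $c=c(p)$.*

Note that $m_2=0$ and $0<m_p<1$ for $p\ne2$. The next lemma concerns the numerical range of a rank-one projection. Related two-point extremal problems occur in [12], and we claim no novelty for it.

**Lemma 2.2:** *Unit vectors $x,h$ of any real $L_p$ space satisfy $\langle h,j_px\rangle\langle x,j_ph\rangle\ge-m$. Equality holds for some pair in $\ell_p^2$.*

**Proof:** Write $\tilde s=\operatorname{sgn}(s)|s|^{p/2}$. We claim that
$$s\,j_p(t)+t\,j_p(s)+m(|s|^p+|t|^p)\ge2(1+m)\tilde s\tilde t,\quad\forall\,s,t\in\mathbb R.\tag{4}$$
For $st\ge0$, this follows from the arithmetic-geometric mean inequality, with equality if $s=t$. For $st<0$, homogeneity and symmetry allow us to take $s=e^{2v}$ and $t=-e^{-2v}$. Then (4) reads $m\cosh^2(pv)\ge\sinh^2((p-2)v)$, which is true.

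Regard $\xi=h/x$ as a random variable under the probability measure $|x|^pd\mu$. Then $\mathbb E\xi=\langle h,j_px\rangle$, $\mathbb Ej_p(\xi)=\langle x,j_ph\rangle$ and $\mathbb E|\xi|^p\le1$. Applying (4) to two independent copies of $\xi$ gives
$$\mathbb E\xi\;\mathbb Ej_p(\xi)+m\,\mathbb E|\xi|^p\ge(1+m)(\mathbb E\tilde\xi)^2\ge0.$$
For equality, let $\xi$ take the values $e^{2v}$ and $-e^{-2v}$, where $v$ attains the maximum defining $m$. Choose their probabilities so that $\mathbb E\tilde\xi=0$, and rescale so that $\mathbb E|\xi|^p=1$. ■

**Lemma 2.3:** *Let $B:E\to E$ be $\alpha$-inverse strongly accretive. There is an $\alpha$-inverse strongly accretive operator $\hat B$ on $E\oplus_p\ell_p^2$ such that $\hat B(z,0)=(Bz,0)$ and*
$$\hat B(z,x)=\big(F(z,\|x\|),\ \phi(z,\|x\|)\,x\big),\quad x\ne0,\tag{5}$$
*where $F$ is $E$-valued and $\phi$ is real-valued.*

**Proof:** *Step 1.* We construct $\hat B$. Take disjointly supported unit vectors $u_1,u_2,\dots$ in $E$. For $k\in\mathbb N$, let $\Lambda$ be the set of divisors of $(k!)^k$. We suppress the dependence on $k$ in most of the notation. On $\Lambda$, the exponent of each prime not exceeding $k$ is uniformly distributed over more than $k$ consecutive values. Hence, for each positive rational $w$, the proportion of $n\in\Lambda$ with $wn\in\Lambda$ tends to $1$ as $k\to\infty$.

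Choose disjoint sets $I_{i,n}\subset\{k,k+1,\dots\}$ with $|I_{i,n}|=n$, for $i=1,2$ and $n\in\Lambda$. Let $Y$ be the span of the corresponding $u_l$, and put $Py=\sum_l\langle y,j_pu_l\rangle u_l$, summed over these indices. Let $R$ be multiplication by the indicator of the complement of their supports. Then $Ry\to y$ as $k\to\infty$. Define
$$v_i=\sum_{n\in\Lambda}(n|\Lambda|)^{-1/p}\sum_{l\in I_{i,n}}u_l,\qquad Vx=x_1v_1+x_2v_2.$$
The vectors $v_1,v_2$ are disjoint and have norm one. Let $\mathbb E_g$ denote the average over all signed permutations $g$ of the basis of $Y$. For $y\in Y$, put
$$F_k(z,y)=\mathbb E_g\,RB(Rz+gy),\qquad H_k(z,y)=\mathbb E_g\,g^{-1}PB(Rz+gy).$$
These mappings are Lipschitz uniformly in $k$, and
$$F_k(z,gy)=F_k(z,y),\qquad H_k(z,gy)=gH_k(z,y).\tag{6}$$
Set
$$\hat B_k(z,x)=\big(F_k(z,Vx),(\langle H_k(z,Vx),j_pv_i\rangle)_{i=1,2}\big)=\mathbb E_g\,\Pi_gB(Rz+gVx),$$
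where $\Pi_gy=(Ry,(\langle y,j_p(gv_i)\rangle)_{i=1,2})$. By (3), $\|\Pi_g\|\le1$. Also,
$$\langle\Pi_gy,j_p(z,x)\rangle=\langle y,j_p(Rz+gVx)\rangle.$$
Average (1) over $g$ and use the convexity of $\|\cdot\|^q$. It follows that $\hat B_k$ satisfies (1), with the distance between $(z,x)$ and $(z',x')$ replaced by $\|(R(z-z'),x-x')\|$.

Let $\hat B$ be the pointwise weak limit of $\hat B_k$ along a free ultrafilter. By weak lower semicontinuity of the norm, $\hat B$ satisfies (1). Since $H_k(z,0)=0$, we have $\hat B(z,0)=(Bz,0)$.

*Step 2.* We prove (5). Define $F(z,r)$ as the $E$-component of $\hat B(z,(r,0))$, and $r\phi(z,r)$ as its first scalar component. By (6) and continuity, it suffices to treat $x$ with $x_i>0$ and $w_i=x_i^p$ rational. Put $w=w_1+w_2$ and
$$\Lambda'=\{n\in\Lambda: w_1n,\ w_2n,\ wn\in\Lambda\}.$$
Let $v_i'$ be the part of $v_i$ carried by the blocks $I_{i,w_in}$ with $n\in\Lambda'$. Let $v_0'$ be the part of $v_1$ carried by the blocks $I_{1,wn}$ with $n\in\Lambda'$. Since $|\Lambda'|/|\Lambda|\to1$, the differences $v_i'-v_i$ and $v_0'-v_1$ tend to zero. So do the differences of their images under $j_p$.

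Put $y=x_1v_1'+x_2v_2'$, $y_0=\|x\|v_0'$ and $c_n=(n|\Lambda|)^{-1/p}$. For each $n\in\Lambda'$, both $y$ and $y_0$ have exactly $wn$ coefficients equal to $c_n$. All their other coefficients vanish. Thus $y$ is a permutation of $y_0$, and $F_k(z,y)=F_k(z,y_0)$.

By (6), $H_k(z,y)$ and $H_k(z,y_0)$ have one common coefficient $h_n$ at all places where the respective argument has coefficient $c_n$. With $\Sigma=\sum_{n\in\Lambda'}nh_nc_n^{p-1}$, we obtain
$$\langle H_k(z,y),j_pv_i'\rangle=\sum_{n\in\Lambda'}w_in\,h_n(c_n/x_i)^{p-1}=x_i\Sigma,\qquad \langle H_k(z,y_0),j_pv_0'\rangle=\|x\|\Sigma.$$
Passing to the limit gives (5). ■

**Lemma 2.4:** *There is $\lambda=\lambda(p)\in(0,1)$ with the following property. If $S:E\to E$ is nonexpansive and $\gamma>0$, then $J=(1-\lambda)I+\lambda S$ equals $J^A_\gamma$ for some $m$-accretive $A$.*

**Proof:** Define $\lambda(s)\in(0,1)$ by $|s+1|^p-|s|^p=p\,j_p(s+\lambda(s))$. This function is continuous, and by Taylor's formula it tends to $1/2$ as $|s|\to\infty$. Hence $\lambda=\inf_s\lambda(s)>0$. By homogeneity and symmetry,
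$$p(t-s)\,j_p(s+\lambda(t-s))\le|t|^p-|s|^p,\quad\forall\,s,t\in\mathbb R.$$
Apply this pointwise to $s=x-y$ and $t=Sx-Sy$, and integrate. We get
$$\langle(x-Jx)-(y-Jy),j_p(Jx-Jy)\rangle\ge0.$$
So the operator $A$ with graph $\{(Jx,(x-Jx)/\gamma):x\in E\}$ is accretive. By construction, $I+\gamma A$ is onto and $J_\gamma^A=J$. ■

## 3. Main results

We study the iteration under the following conditions.

**Condition 3.1:**

(i) $A$ is $m$-accretive, $B:E\to E$ is $\alpha$-inverse strongly accretive, and $T:E\to E$ is a $\kappa$-strict pseudocontraction.

(ii) Problem (2) has a solution $x^*$ with $\|x^*\|\le1$.

(iii) $B\in\mathcal B(\alpha,b)$ or $I-T\in\mathcal B(\kappa,b)$.

(iv) $f:E\to E$ is a contraction, and $Q:E\to E$ is nonexpansive with $Qx^*=x^*$.

**Condition 3.2:**

(i) $\eta_n,\sigma_n,\rho_n\ge0$, $\eta_n+\sigma_n+\rho_n=1$ and $\inf_n\sigma_n\rho_n>0$.

(ii) $\{\epsilon_n\}$ lies in a compact subset of $(0,(q\kappa/\nu_q)^{1/(q-1)})$.

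(iii) $\{\gamma_n\}$ lies in a compact subset of $(0,(q\alpha/\nu_q)^{1/(q-1)})$.

**Algorithm 1.** Fix $\delta\in(0,1)$, points $x_0,x_1\in E$, numbers $\theta_n\ge0$ and errors $e_n\in E$. At step $n$, choose $\delta_n\in[0,\delta]$ with $\delta_n\|x_n-x_{n-1}\|\le\theta_n$, and compute
$$\begin{cases}y_n=x_n+\delta_n(x_n-x_{n-1}),\\ z_n=\epsilon_nTy_n+(1-\epsilon_n)y_n,\\ x_{n+1}=Q\big(\eta_nf(x_n)+\sigma_nJ^A_{\gamma_n}(y_n-\gamma_nBy_n+e_n)+\rho_nz_n\big).\end{cases}$$

**Remark 3.1:** For everywhere defined operators, this scheme includes the four algorithms of [1]. The dilation $B\mapsto B(R\,\cdot)/R$ preserves (1) and the form of the scheme. Therefore every solvable problem with $T\ne I$, or with nonconstant $B$, satisfies Condition 3.1(ii)–(iii) for some $b>0$ after a dilation.

When $\beta\ge0$, we have $p\ne2$ and $q<p$. In this case we write
$$a=1/m>1,\qquad \omega=p-q-a(q-1)=aq(p-1)\beta.$$
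Since $(a+1)(p-q)-\omega=a(p-1)$, we have
$$\frac{q(a+1)(p-q)}{\omega}-q=\frac1\beta\qquad\text{if }\beta>0.\tag{7}$$

**Theorem 3.1:** *Let $\beta\ge0$. There are $c,C_0>0$, depending only on $p,q,\alpha,b$, such that every $B\in\mathcal B(\alpha,b)$ satisfies*
$$\langle Bx-By,j_q(x-y)\rangle\ge c\,\|x-y\|^{q-1}\Omega(\|x-y\|),\quad\forall\,x\in E,\ \|y\|\le1.\tag{8}$$
*Here $\Omega(0)=0$, $\Omega(d)=1$ for $d\ge1$, and, for $0<d\le1$,*
$$\Omega(d)=\begin{cases}d^{1+1/\beta},&\beta>0,\\ \exp\big(C_0(1-d^{-(p-q)})\big),&\beta=0.\end{cases}$$

**Proof:** Take $\hat B,F,\phi$ from Lemma 2.3, with $F(z,0)=Bz$. The functions $F$ and $r\phi$ are Lipschitz in $(z,r)$, and $r\phi$ vanishes at $r=0$. Thus $\phi$ and $r\phi_r$ are bounded, where subscripts denote partial derivatives. By Lemma 2.2, there are unit vectors $v,h\in\ell_p^2$ such that $\xi=\langle h,j_pv\rangle$ and $\xi'=\langle v,j_ph\rangle$ satisfy $\xi\xi'=-m<0$. In particular, $h\notin\mathbb Rv$.

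*Step 1.* We show that
$$\phi(z,r)\ge c\,r^a\qquad\text{for }\|z\|\le2,\ 0<r\le1.\tag{9}$$
For fixed $z$, the mapping $x\mapsto\phi(z,\|x\|)x$ is accretive. Differentiating it at $rv$ in the direction $h$ gives
$$M:=\phi-mr\phi_r\ge0$$
wherever $\phi_r$ exists. Hence $r^{-a}\phi(z,r)$ is nonincreasing in $r$.

Choose $R\ge1$ with $\alpha R^{p-q}(b/2)^{q-1}\ge3^{p-1}+1$. For one of the two points $z_i$ in the definition of $\mathcal B(\alpha,b)$, we have $\Delta=\|F(z,R)-Bz_i\|\ge b/2$. Applying (1) to $\hat B$ at $(z,Rv)$ and $(z_i,0)$ yields
$$3^{p-1}\Delta+R^p\phi(z,R)\ge\alpha R^{p-q}\Delta^q.$$
Thus $\phi(z,R)\ge bR^{-p}/2$, and (9) follows from the monotonicity of $r^{-a}\phi$.

*Step 2.* We derive a differential inequality. Fix $\|y\|\le1$ and a unit vector $u$. Put $G(t,r)=\langle F(y+tu,r),j_pu\rangle$, and abbreviate $\phi(y+tu,r)$ to $\phi(t,r)$. By Rademacher's theorem, both functions are differentiable at almost every $(t,r)$ with $r>0$.

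At such a point, apply (1) to $\hat B$ at $(y+tu,rv)$ and $(y+(t+\varepsilon)u,rv\pm\varepsilon\tau h)$, where $\tau>0$. Divide by $\varepsilon^p$ and let $\varepsilon\downarrow0$. The derivative of the $\ell_p^2$-component is
$$r\phi_tv\pm\tau(\phi h+r\phi_r\xi v),$$
and its norm is at least $\tau\phi\operatorname{dist}(h,\mathbb Rv)$. We obtain
$$G_t\pm Z(\tau)+\tau^pM\ge c(\tau\phi)^q,\qquad Z(\tau)=\tau\xi G_r+\tau^{p-1}\xi'r\phi_t.$$
As $M\ge0$, both $|Z(\tau)|$ and $|Z(\tau/2)|$ are at most $G_t+\tau^pM$. Moreover,
$$Z(\tau)-2^{p-1}Z(\tau/2)=(1-2^{p-2})\tau\xi G_r.$$
Since $p\ne2$ and $\xi\neq0$, there is $c_1>0$ such that
$$G_t+\tau^pM\ge c_1(\tau\phi)^q+c_1\tau|G_r|,\quad\forall\,\tau>0.\tag{10}$$

*Step 3.* We integrate (10). Let $0<d\le1$ and put
$$D=G(d,0)-G(0,0),\qquad \zeta(t)=\min\{t,d-t\}/d.$$
For $0<s\le1$, the curve $r=s\zeta(t)$ joins $(0,0)$ to $(d,0)$ and has slopes $\pm s/d$. By Fubini's theorem, for almost every $s$, almost every point of this curve is a point of differentiability. Taking $\tau=s/(c_1d)$ in (10) gives
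$$D\ge\int_0^d\big(c_1\tau^q\phi^q-\tau^pM\big)(t,s\zeta(t))\,dt.\tag{11}$$
Define
$$\Gamma(s)=\frac{s^{-a}}{d}\int_0^d\phi(t,s\zeta(t))\,dt.$$
By (9), $\Gamma\ge c$. Since $r\phi_r$ is bounded, $\Gamma$ is locally Lipschitz, and almost everywhere
$$\Gamma'(s)=-\frac{a\,s^{-a-1}}{d}\int_0^dM(t,s\zeta(t))\,dt\le0.$$
By Jensen's inequality, (11) implies
$$D/d\ge c\,(s^{a+1}\Gamma/d)^q+C(s/d)^ps^{a+1}\Gamma'.$$
Dividing by the first term on the right and using $\Gamma\ge c$, we find
$$1\le CDd^{q-1}s^{-q(a+1)}+Cd^{q-p}s^{\omega+1}(\Gamma^{1-q})'.$$
The function $\Gamma^{1-q}$ is positive, nondecreasing and bounded by a constant. Integration against $ds/s$ therefore gives, for $0<s_1<s_2\le1$,
$$\log(s_2/s_1)\le C_1Dd^{q-1}s_1^{-q(a+1)}+C_1d^{q-p}s_2^{\omega}.\tag{12}$$

If $\beta>0$, take $s_2=d^{(p-q)/\omega}$ and $s_1=e^{-C_1-1}s_2$. Then (7) and (12) give $D\ge cd^{1+1/\beta}$. If $\beta=0$, take $s_2=1$ and $s_1=\exp(-(C_1+1)d^{q-p})$. Then $D\ge c\exp(-C_0d^{q-p})$.

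Since $D=\langle B(y+du)-By,j_pu\rangle$, this proves (8) for $\|x-y\|\le1$. The remaining case follows because $G(t,0)$ is nondecreasing in $t$. ■

**Theorem 3.2:** *Let $\beta\ge0$, and assume Conditions 3.1 and 3.2. Put $\pi_n=\theta_n+\eta_n+\|e_n\|$. Then $x^*$ is the only solution of (2), and Algorithm 1 converges to it in norm whenever $\pi_n\to0$. If $\pi_n\le Kn^{-s}$ with $0<s\le1+\beta$, then*
$$\|x_n-x^*\|\le C\,\mathcal R\big(n^{s/(1+\beta)}\big).$$
*The constant depends only on $p,q,\alpha,\kappa,b,K,s$, the bounds in Condition 3.2, and bounds for $\|x_1\|$ and $\|f(0)\|$.*

**Proof:** Uniqueness follows from (8) and the accretivity of $A$.

*Step 1.* We obtain a scalar recursion. Let $d_n=\|x_n-x^*\|$ and $d_n'=\|y_n-x^*\|$, so that $|d_n-d_n'|\le\theta_n$. Let $(U,\gamma)$ be either $(B,\gamma_n)$ or $(I-T,\epsilon_n)$. Lemma 2.1, (1) and Condition 3.2 give
$$\|y_n-x^*-\gamma(Uy_n-Ux^*)\|^q\le (d_n')^q-c\langle Uy_n-Ux^*,j_q(y_n-x^*)\rangle.$$
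For both choices, the norm on the left is at most $d_n'$. For the operator in Condition 3.1(iii), it is at most $d_n'-c\Omega(d_n')$, by (8) and the inequality $(1-t)^{1/q}\le1-t/q$.

Now $x^*=J^A_{\gamma_n}(x^*-\gamma_nBx^*)$, the mappings $Q$, $f$ and $J^A_{\gamma_n}$ are nonexpansive, and $\Omega$ is Lipschitz. Hence
$$d_{n+1}\le d_n-c\Omega(d_n)+C\pi_n.\tag{13}$$
After decreasing $c$, we may assume that $d\mapsto d-c\Omega(d)$ is nondecreasing.

*Step 2.* We prove convergence. Given $\varepsilon>0$, eventually $C\pi_n\le c\Omega(\varepsilon)/2$. From then on, $d_n$ falls by at least $c\Omega(\varepsilon)/2$ per step until $d_n\le\varepsilon$. By (13), it then remains at most $\varepsilon$.

*Step 3.* We prove the rate. For $n\ge n_0$, define $t_n\in(0,1]$ by $\Omega(t_n)=(n_0/n)^s$. Explicitly,
$$t_n=(n_0/n)^{s\beta/(1+\beta)}\quad\text{or}\quad t_n=\big(1+sC_0^{-1}\log(n/n_0)\big)^{-1/(p-q)},$$
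according as $\beta>0$ or $\beta=0$. Because $s\le1+\beta$, differentiation gives $t_n-t_{n+1}\le Cn_0^{-1}\Omega(t_n)$. Also $\pi_n\le Kn_0^{-s}\Omega(t_n)$. For large $n_0$, we therefore have
$$t_n-c\Omega(t_n)+C\pi_n\le t_{n+1},\quad\forall\,n\ge n_0,$$
and, by Step 2, $d_{n_0}\le1=t_{n_0}$. The choice of $n_0$ depends only on the listed data. Induction in (13) gives $d_n\le t_n$ for $n\ge n_0$, and (13) also bounds the earlier terms. ■

We turn to lower bounds, where $\beta$ may have either sign. They rest on normalized operators that are almost flat on an order interval of the largest possible size.

**Theorem 3.3:** *There is $\alpha_0=\alpha_0(p,q)>0$ with the following property. Let $t\ge2$, and let $u\in E$ satisfy $u\ge0$ and $\|u\|=\mathcal R(t)$. Then there is an $\alpha_0$-inverse strongly accretive operator $B_t:E\to E$ such that:*

(i) *$B_tx=x/t$ whenever $|x|\le u$;*

(ii) *$\langle B_tz,j_pz\rangle\ge1$ for every unit vector $z$ disjoint from $u$;*

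(iii) *$\langle B_tx-B_ty,j_p(x-y)\rangle>0$ whenever $x\ne y$.*

**Proof:** All constants in this proof depend only on $p$ and $q$. Write $d=\mathcal R(t)\le1$.

*Step 1.* We choose two scalar profiles. For $\beta\ge0$, keep the values of $a$ and $\omega$ above. For $\beta<0$, put $a=(p-q)/(q-1)$ and $\omega=0$, so that $am<1$. Let $r_0=d^{(p-q)/\omega}$ if $\beta>0$, and $r_0=1/t$ otherwise. On $[r_0,1]$, define
$$\tau(r)=\frac r{d+r},\qquad W(r)=(r^a\tau)^q,\qquad \psi(r)=r^{-\omega}(d+r)^{p-q}.$$
Then
$$r^a\psi=W\tau^{-p},\qquad W\le1,\qquad 0\le rW'\le q(a+1)W.$$
Moreover, $W(r_0)\le1/t$. For $\beta>0$, this follows from $W(r_0)\le(r_0^{a+1}/d)^q$ and (7). For $\beta=0$ it follows from $a>1$, and for $\beta<0$ from $d=1$.

If $\beta\ge0$, then $\psi\le C(d^{p-q}r^{-\omega}+r^{a(q-1)})$. By the choice of $r_0$, a constant $K\ge1$ bounds both $\psi$ and $\int_{r_0}^1\psi(s)\,ds/s$. Set
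$$\phi(r)=r^a\Big(K+\int_r^1\psi(s)\frac{ds}s\Big).$$
Then $r\phi'=a\phi-r^a\psi\ge0$ and $\phi-mr\phi'=mr^a\psi$. If $\beta<0$, set $\phi(r)=r^a$. Then $\phi-mr\phi'=(1-am)r^a$ and $\psi\le2^{p-q}$. In all cases,
$$r^a\le\phi\le Cr^a,\qquad 0\le r\phi'\le a\phi,\qquad \phi\ge\phi-mr\phi'\ge cW\tau^{-p}.\tag{14}$$

*Step 2.* We define an operator and verify (1). For $x\in E$, put
$$y=\operatorname{sgn}(x)(|x|-u)_+,\qquad r=\min\{1,\max\{r_0,\|y\|\}\},$$
and let
$$B^0x=\phi(r)\,y+\varepsilon W(r)\,x,$$
where $\varepsilon\in(0,1]$ will be fixed below.

Let $x$ move along a line with unit velocity $h$, and denote derivatives by dots. The set $\{|x|=u,\ h\ne0\}$ is null at all but countably many points of the line. At the other points, dominated convergence gives $\dot y=k$, where $k=h\mathbf 1_{\{|x|>u\}}$. Hence, almost everywhere,
$$\dot B^0=\phi k+\phi'\dot r\,y+\varepsilon Wh+\varepsilon W'\dot r\,x.$$
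At almost every point, either $\dot r=0$ or
$$r=\|y\|,\qquad \dot r=\langle k,j_p(y/r)\rangle,\qquad \|x\|\le d+r.$$

Put $X=\|k\|/\tau(r)$. In both cases $\|W'\dot r\,x\|\le CWX$. Since $\langle y,j_ph\rangle=\langle y,j_pk\rangle$, Lemma 2.2 gives
$$\langle\phi k+\phi'\dot r\,y,j_ph\rangle\ge(\phi-mr\phi')\|k\|^p.$$
By (14) and Young's inequality, for a sufficiently small $\varepsilon=\varepsilon(p,q)$,
$$\langle\dot B^0,j_ph\rangle\ge W\,(cX^p+\varepsilon-C\varepsilon X)\ge\tfrac\varepsilon2\,W(1+X^p).\tag{15}$$
On the other hand, $r^a\|k\|=W^{1/q}X$, and so
$$\|\dot B^0\|\le Cr^a\|k\|+CW(1+X)\le CW^{1/q}(1+X).$$
As $q\le p$, it follows that $\langle\dot B^0,j_ph\rangle\ge c\|\dot B^0\|^q$. The operator $B^0$ is Lipschitz on bounded sets. Integration over a segment and Hölder's inequality now give (1) with constant $c$.

*Step 3.* Put $B_t=B^0+(1/t-\varepsilon W(r_0))I$. The added coefficient lies in $[0,1]$, so $B_t$ satisfies (1) with a constant $\alpha_0(p,q)$. If $|x|\le u$, then $y=0$ and $r=r_0$, which gives (i). If $z$ is a unit vector disjoint from $u$, then $y=z$ and $r=1$, which gives (ii). Finally, (iii) follows from (15). ■

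**Remark 3.2:** Choose $u$ disjoint from some unit vector. Then $bB_t\in\mathcal B(\alpha,b)$ whenever $b^{1-q}\alpha_0\ge\alpha$. With $d=\|u\|$, we have $\langle B_tu-B_t0,j_qu\rangle=d^q/t$. Here $1/t=d^{1/\beta}$ if $\beta>0$, and $1/t=\exp(1-d^{-(p-q)})$ if $\beta=0$. So neither of the exponents $1+1/\beta$ and $p-q$ in Theorem 3.1 can be lowered. If $\beta<0$, then $d=1$ for all $t$, and (8) fails for every positive function $\Omega$.

**Corollary 3.1:** *Fix $\delta$ and parameters satisfying Condition 3.2, with $\eta_k=0$, $e_k=0$ and $Q=I$. Let $b$ be small enough in terms of $p,q,\alpha,\kappa$. There is $c>0$ such that, for each $n$, some problem satisfying Condition 3.1 and some $x_0=x_1$ in the unit ball give*
$$\|x_n-x^*\|\ge c\,\mathcal R(n)$$
*for every choice of $\delta_k\in[0,\delta]$.*

**Proof:** Take $u$ as in Remark 3.2, and let $A=0$, $B=I-T=bB_t$ and $x_0=x_1=u$. The only solution is $0$. While $|y_k|\le u$, the iteration is
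$$x_{k+1}=(1-\lambda_k)y_k,\qquad \lambda_k=b(\sigma_k\gamma_k+\rho_k\epsilon_k)/t.$$
Take $t=Kn$, with a constant $K\ge2$ so large that $\lambda_k\le(1-\delta)/(2n)$.

We claim that $x_k=s_ku$ with $0\le s_{k-1}-s_k\le1/(2n)$ for $1\le k\le n$. If this holds up to index $k$, then $y_k=s_k'u$ with $s_k'\in[1/2,1]$, and
$$s_k-s_{k+1}=\delta_k(s_{k-1}-s_k)+\lambda_ks_k'\in[0,1/(2n)].$$
The claim follows by induction. Hence $\|x_n\|\ge\mathcal R(Kn)/2\ge c\mathcal R(n)$. ■

An *$n$-call method* evaluates a mapping at $n$ points of $E$ and then outputs a point. Each point may depend in any way on the earlier answers. A randomized method may also depend measurably on a random seed. There is no linear-span assumption. Put
$$\chi=\frac{q(\bar p-1)}{\bar p(q-1)}\ge1.$$

**Theorem 3.4:** *Let $E=L_p[0,1]$ and $\alpha,\gamma>0$, and let $b$ be small enough in terms of $p,q,\alpha$. There is $c>0$ such that the following hold for every $n\ge1$.*

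(i) *There is $B\in\mathcal B(\alpha,b)$ with this property. For every randomized $n$-call method that knows $B$ and calls $J^A_\gamma$, there is an $m$-accretive $A$ such that $A+B$ has a unique zero $x^*$, $\|x^*\|\le1$, and the error is at least $c\mathcal R(n)$ with probability at least $1/2$.*

(ii) *For every randomized $n$-call method that calls $B$, there is $B\in\mathcal B(\alpha,b)$ with a unique zero $x^*$, $\|x^*\|\le1$, for which the error is at least $c\mathcal R(n^\chi)$ with probability at least $1/2$.*

**Proof:** *Step 1.* We place a chain inside an order interval. Let $N=2n$, and let $t\ge2$ be a number to be chosen below. Put
$$H=N^{-1/p}\mathcal R(t),\qquad u=H(2N)^{1/p}\mathbf 1_{[0,1/2]}.$$
Then $\|u\|=\mathcal R(t)$, so Theorem 3.3 provides $B_t$.

Divide $[0,1/2]$ into equal intervals $I_1,\dots,I_N$. Let $g_k$ be $(2N)^{1/p}\mathbf 1_{I_k}$ times a Rademacher function whose index will be chosen in Step 2. Write $\ell_k(x)=\langle x,j_pg_k\rangle$, and define
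$$S_jx=Hg_1+\sum_{k=2}^{j}\Big(\ell_{k-1}(x)-\frac H{4N}\Big)_+g_k,\qquad S=S_N.$$
By (3), $S$ is nonexpansive. Let
$$\mathcal K=\Big\{\sum_{k=1}^Nc_kg_k:\ H/2\le c_k\le H\Big\}.$$
This set is convex, and its elements satisfy $|x|\le u$.

Suppose that $1-1/(4N)\le\vartheta<1$. The fixed point $z$ of $\vartheta S$ has coefficients
$$c_1=\vartheta H,\qquad c_k=\vartheta\big(c_{k-1}-H/(4N)\big)_+.$$
By induction, $H(1-k/(2N))\le c_k\le\vartheta H$. Thus
$$z\in\mathcal K\quad\text{and}\quad Sz=z/\vartheta\in\mathcal K.\tag{16}$$

*Step 2.* We hide the chain from an $n$-call method that calls $S$. Denote its queries by $x_1,\dots,x_n$ and its output by $x_{n+1}$. Consider the auxiliary run in which the $j$th query is answered by $S_jx_j$. In this run, $x_j$ depends only on the seed and on $g_1,\dots,g_{j-1}$.

The Rademacher functions are weakly null. We can therefore choose $g_1,\dots,g_N$ successively, independently of the seed, so that for each $k$ the event
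$$|\ell_k(x_j)|\le H/(4N)\quad\text{for all }j\le\min\{k,n+1\}$$
has probability at least $1-1/(2N)$. With probability at least $1/2$, all these events occur. Then $Sx_j=S_jx_j$ for $j\le n$, so the auxiliary run is the true run.

In that case, every $x^*\in\mathcal K$ satisfies $|\ell_k(x_{n+1}-x^*)|\ge H/4$ for $n<k\le N$. By (3),
$$\operatorname{dist}(x_{n+1},\mathcal K)\ge n^{1/p}H/4\ge\mathcal R(t)/8.\tag{17}$$

*Step 3.* We prove (i). Take $\lambda$ from Lemma 2.4, and set $t=N\max\{1,8\gamma b/\lambda\}$ and $B=bB_t$. This operator does not depend on the chain. Choose $A$ with $J_\gamma^A=(1-\lambda)I+\lambda S$, so that each resolvent call amounts to one call to $S$.

Put $s=\gamma b/t\le\lambda/(8N)$ and
$$\vartheta=\frac{\lambda}{\lambda+s/(1-s)}.$$
Then $1-\vartheta\le2s/\lambda\le1/(4N)$. With $z$ as in (16), the point $x^*=J^A_\gamma z=z/(1-s)$ belongs to $\mathcal K$. Hence $x^*-\gamma Bx^*=z$, which means that $0\in Ax^*+Bx^*$. This zero is unique by Theorem 3.3(iii). Now (17) gives (i).

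*Step 4.* We prove (ii). Set $t=N^\chi$ and
$$U=t^{-1}\big(I+8N(I-S)\big),\qquad B=b(B_t+U).$$
For $x\ne x'$, put $h=(x-x')/\|x-x'\|$, $k=(Sx-Sx')/\|x-x'\|$ and $s=\|h-k\|$. By Lemma 2.1,
$$\langle h-k,j_ph\rangle\ge2-\|h+k\|\ge cs^{\bar p}.$$
Since $q\le\bar p$ and $t^{q-1}=N^{q(1-1/\bar p)}$, we obtain
$$t^{-1}\big(1+8N\langle h-k,j_ph\rangle\big)\ge c\,t^{-1}(1+N^{1/\bar p}s)^q\ge c\,t^{-q}(1+8Ns)^q.$$
Thus $U$ satisfies (1) with a constant depending only on $p$ and $q$. By Theorem 3.3(ii) and the accretivity of $U$, we have $B\in\mathcal B(\alpha,b)$ for small $b$.

For $\vartheta=4N/(4N+1)$, the point $z$ in (16) is a zero of $B$. It is unique by Theorem 3.3(iii). Each call to $B$ amounts to one call to $S$, so (17) gives (ii). ■

**Corollary 3.2:** *Let $E=L_p[0,1]$, let $b$ be small, and fix $0<\gamma<(q\alpha/\nu_q)^{1/(q-1)}$. Consider the problems satisfying Condition 3.1(i)–(iii). Among methods making at most $n$ calls to each of $T$, $B$ and $J^A_\gamma$, the least worst-case expected error has exact order $\mathcal R(n)$. For $\beta\ge0$, Algorithm 1 attains this order without inertia or viscosity. For $\beta\le0$, the order is unchanged if all resolvents of $A$ may be called.*

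**Proof:** For $\beta\ge0$, the upper bound is Theorem 3.2 with $\pi_n=0$. For $\beta<0$, output $0$. The lower bound is Theorem 3.4(i) with $T=I$. For the last assertion, use Theorem 3.4(ii) with $A=0$ and $T=I$, noting that $\mathcal R(n^\chi)\ge c\mathcal R(n)$ when $\beta\le0$. ■

## 4. Examples

**Example 4.1:** Let $q=2$ and $p\ge2$. The constant $m_p=\max_s\sinh^2((1-2/p)s)/\cosh^2s$ increases to $1$ with $p$. The identity
$$\frac{\sinh2v}{\cosh3v}=\frac{2\sinh v}{1+4\sinh^2v}$$
gives $m_6=1/4$. Hence $\beta$ has the sign of $p-6$, and the order in Corollary 3.2 is as follows.

| Range | Exact worst-case order |
|---|---|
| $2\le p<6$ | $1$ |
| $p=6$ | $(\log n)^{-1/4}$ |
| $p>6$ | $n^{-((p-2)m_p-1)/(2p-2)}$ |

The exponent in the last row tends to $1/2$ as $p\to\infty$.

On $L_6[0,1]$, consider the strict pseudocontractions with $I-T\in\mathcal B(\kappa,b)$, $b$ small, and a fixed point in the unit ball. By Theorems 3.2 and 3.4(ii), locating the fixed point to accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-4}))$ evaluations of $T$ in the worst case.

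The space $\ell^3$ of [1, Example 4.3] has $\beta<0$. By Corollary 3.1, no admissible inertia gives the algorithm without viscosity a uniform rate there.

**Example 4.2:** Let $p=4$. From $\sinh v/\cosh2v=\sinh v/(1+2\sinh^2v)$ we get $m_4=1/8$. The exact order is $n^{-(4-3q)/(8q)}$ for $1<q<4/3$, and $(\log n)^{-3/8}$ for $q=4/3$. There is no uniform rate for $4/3<q\le2$.

**Example 4.3:** Theorem 3.1 does not extend to operators defined on arbitrary closed convex sets. Let $\|u\|=1$, and define $B(su)=(s-1/2)_+u$ on the line $\mathbb Ru$. This operator satisfies (1) with $\alpha=1$ and oscillates by $1/2$ on the unit ball of the line, but it vanishes on a half-line.

## 5. Conclusions

For normalized problems with everywhere defined operators on infinite-dimensional $L_p$, the number $\beta(p,q)$ determines how far the results of [1] can be strengthened. If $\beta\ge0$, the iteration converges in norm without viscosity or the Opial condition, at the sharp rate $\mathcal R(n)$ when its perturbations are $O(n^{-1-\beta})$. If $\beta<0$, there is no uniform rate. On $L_p[0,1]$, no method using one fixed resolvent parameter improves this order.

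One gap remains. For $\beta>0$, consider methods that use unrestricted resolvent parameters, or that only have to find a fixed point of $T$. For these we have proved the lower bound $n^{-\chi\beta}$ and the upper bound $n^{-\beta}$, and we have not determined the exact order.
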